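\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\E}{\mathbb{E}}
\newcommand{\vpi}{\boldsymbol{\pi}}\newcommand{\vone}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
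\newcommand{\mSigma}{\boldsymbol{\Sigma}}
\newcommand{\Proj}{\operatorname{Proj}_{\Theta}}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\geE}{\succeq_{E}}\newcommand{\geS}{\succeq_{\mathrm{SGD}}}

\title{Efficiency Ordering of Stochastic Gradient Descent\\ Beyond the Asymptotic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one input sequence gives stochastic gradient descent (SGD) a smaller mean square error (MSE) than another, to leading order and for all objectives at once. Hu, Doshi and Eun proved that a smaller asymptotic variance in Monte Carlo estimation gives a smaller limiting covariance in SGD. Their proof needs a finite Markov chain, and their criterion cannot rank inputs whose asymptotic variance is zero or infinite. We give a necessary and sufficient condition for all stationary ergodic inputs that obey a weak fourth-moment bound, and for all step sizes $t^{-\alpha}$ with $0<\alpha<1$. No Markov property, mixing rate or central limit theorem is assumed. If the visit counts have unbounded variance, with any rate of growth, then the SGD ordering is equivalent to the Monte Carlo ordering, also under heavy-ball and Nesterov momentum. If the variance is bounded, as for shuffling, exactly one more condition is needed: the two inputs must have the same mean L\'evy area. As applications, we prove that random shuffling is optimal among ergodic inputs that ignore the labels of the data, that distinct cyclic orders are incomparable, and that the Loewner form of the original theorem can fail for non-Markovian inputs.
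\end{abstract}

\section{Introduction}
Many learning tasks reduce to the finite-sum problem
\begin{equation}\label{eq:obj}
\theta^*=\arg\min_{\theta\in\Theta}\Big\{f(\theta)\triangleq\frac1n\sum_{i=1}^nF(\theta,i)\Big\},
\end{equation}
where $\Theta\subset\R^d$ is convex and the summands are smooth but possibly non-convex. At time $t$, stochastic gradient descent (SGD) takes a step of size $\gamma_t$ along the negative gradient of the summand with index $X_t\in[n]\triangleq\{1,\dots,n\}$. The \emph{input} $\{X_t\}$ is a design choice. It may be an i.i.d.\ sequence, a random walk on a communication graph, or a series of shuffled passes over the data. We ask when one input is better than another for every objective.

\textbf{Ordering by asymptotic variance:}
Let $\hat\mu_t(g)=t^{-1}\sum_{k\le t}g(X_k)$. In Monte Carlo estimation, a sampler is called more efficient than another if its asymptotic variance (AV) $\lim_t t\Var\hat\mu_t(g)$ is no larger for any $g$ \cite{mira}. Hu, Doshi and Eun \cite[Theorem 3.6]{hde} showed that such a sampler also gives a smaller covariance, in the Loewner order, in the central limit theorem (CLT) for SGD with $\gamma_t=t^{-\alpha}$ and $\alpha>1/2$. The result was extended to two-timescale recursions \cite{ttsa} and distributed SGD \cite{udsgd}, and a related comparison holds for self-repellent walks \cite{srrw}. All these proofs use the Poisson equation of a finite, possibly augmented or controlled, Markov chain. For Markovian noise, second moments and smaller exponents $\alpha$ are studied in \cite{borkar,lm}. For least squares, a Gaussian limit holds under a short-range dependence condition \cite{liwu}.

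\textbf{Inputs that the asymptotic variance cannot rank:}
The AV vanishes for shuffling and for low-discrepancy sequences, so all these inputs tie at covariance zero. It is infinite for inputs with long memory. In these regimes there are upper bounds on the error \cite{lu,mkr,chandak} and comparisons of worst-case rates \cite{rajput,liu}. There are also bias expansions for particular schemes, such as random shuffling \cite{gop,smith,emm}, reversed passes \cite{npk} and sinusoidal probing \cite{qsa}. These results do not provide a criterion that decides between two given inputs.

\textbf{Contributions:}
Our main result, Theorem~\ref{thm:main}, is such a criterion. It is necessary and sufficient, it concerns the actual MSE, and it covers zero, finite and infinite AV, as well as inputs whose variance follows no power law. It contains the ordering of \cite{hde} and extends it to heavy-ball and Nesterov momentum with a fixed parameter, a question raised in \cite[Remark 4.4]{hde}. The theorem rests on exact asymptotics for the MSE (Lemma~\ref{lem:mse}). These follow from a linearization bound that holds for an arbitrary input (Lemma~\ref{lem:lin}). Section~\ref{sec:app} applies the criterion to shuffling and shows that the MSE cannot in general be replaced by the full covariance matrix.

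Several tools are borrowed. Comparison with the noiseless and linearized recursions is classical \cite{kc,pj}, and the reduction of momentum to plain SGD is known for independent data \cite{yuan}. Our dyadic estimate follows the pattern of Young integration and rough paths \cite{young,lyons}. Perko \cite{perko} used Young integration for a continuous model of shuffling. The mean area below is the area anomaly of \cite{ls}.

\section{Modeling setup}
\textbf{Basic notations:}
We write $|\cdot|$ for the Euclidean and operator norms, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$, and $\le_L$ for the Loewner order. The canonical basis of $\R^n$ is $\chi_1,\dots,\chi_n$, and functions on $[n]$ are identified with vectors. Time intervals $(a,a']$ consist of integers. Constants $C,c>0$ may change from line to line and never depend on time. We write $x\asymp y$ if $cy\le x\le Cy$.

\textbf{SGD with a general input:}
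Fix $n\ge2$ and a positive probability vector $\vpi$. As in \cite{hde}, put $G(\theta,i)=F(\theta,i)/(n\pi_i)$. Starting from $\theta_0\in\Theta$ and $v_0=0$, let
\begin{equation}\label{eq:sgd}
v_k=\beta v_{k-1}-(1-\beta)\gamma_k\nabla G\big(\Proj(\theta_{k-1}+\nu v_{k-1}),X_k\big),\qquad
\theta_k=\Proj(\theta_{k-1}+v_k),
\end{equation}
where $\beta\in[0,1)$ and $\nu\in\{0,\beta\}$. The case $\beta=0$ is projected SGD. For $\beta>0$, the choice $\nu=0$ gives the heavy-ball method and $\nu=\beta$ gives Nesterov's method. The errors are $e_t=\theta_t-\theta^*$ and $\bar e_t=t^{-1}\sum_{k<t}e_k$.

Let $\mG(\theta)$ be the $d\times n$ matrix with columns $\nabla G(\theta,i)$, and let $\mG=\mG(\theta^*)$. With $\delta_k=\chi_{X_k}-\vpi$ we have
\[
\nabla G(\theta,X_k)=\nabla f(\theta)+\mG(\theta)\delta_k .
\]

\textbf{Variance and area of an input:}
The centered visit counts and their size are
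\[
D_I=\sum_{k\in I}\delta_k,\qquad D_m=D_{(0,m]},\qquad \sigma(x)=\max_{1\le m\le x}\|D_m\|_2 .
\]
Thus $g^TD_m/m$ is the error of $\hat\mu_m(g)$. We call the input \emph{balanced} if $\sigma$ is bounded. For $0<s<1$ define
\begin{equation}\label{eq:R}
\mR_X(s)=\frac12\sum_{m\ge1}s(1-s)^{m-1}\,\E[D_mD_m^T],\qquad r_X(s)=\Tr\mR_X(s).
\end{equation}
This is half the covariance of the counts over a geometric run length with mean $1/s$, and it always exists. When the limits exist, the \emph{asymptotic covariance} and the \emph{mean area} are
\[
\mSigma_X=\lim_{m\to\infty}\frac1m\E[D_mD_m^T],\qquad
\mA_X=\lim_{m\to\infty}\frac1{2m}\sum_{1\le j<k\le m}\E\big[\delta_k\delta_j^T-\delta_j\delta_k^T\big].
\]
For a stationary input, reversing time preserves $\mR_X$ and changes the sign of $\mA_X$.

\section{Efficiency Ordering of SGD at Every Scale}
We use the following assumptions.
\begin{enumerate}
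\item[(A1)] $\gamma_t=t^{-\alpha}$ with $\alpha\in(0,1]$.
\item[(A2)] $\Theta$ is compact and convex, and each $\nabla F(\cdot,i)$ is Lipschitz on $\Theta$. Exactly one point $\theta^*\in\Theta$ satisfies $\langle\nabla f(\theta^*),\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$, and it is an interior point.
\item[(A3)] Each $G(\cdot,i)$ has a Hessian $\mH_i$ at $\theta^*$, and $\nabla f(\theta)=\mK(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ with $\mK=\sum_i\pi_i\mH_i$. The smallest eigenvalue $\lambda_1$ of $\mK$ is positive, and $\lambda_1>1/2$ if $\alpha=1$.
\item[(A4)] $\{X_k\}_{k\in\Z}$ is stationary and ergodic with marginal law $\vpi$.
\item[(A5)] For some $p\in(2,4]$ and all $m\ge1$, $\ \E|D_m/m|^4\le C(\sigma(m)/m)^p$.
\end{enumerate}
By an \emph{objective} we mean any choice of $d,\Theta,F,\theta_0$ that satisfies (A2) and (A3).

\begin{remark}\label{rem:ass}
The absence of other stationary points and the expansion of $\nabla f$ are also needed by the CLT used in \cite[Appendix A]{hde}. The individual Hessians $\mH_i$ are used only for Lemma~\ref{lem:mse}(b) and its consequences.

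Since $|D_m/m|\le\sqrt2$, the inequality in (A5) always holds with $p=2$, and we ask only for slightly more. It holds if $\|D_m\|_4\le C\sigma(m)$, whatever the growth of $\sigma$. It also holds if $\|D_m\|_4=O(m^{1/2-\varepsilon})$ for some $\varepsilon>0$. If $X_k$ is a function of a stationary irreducible finite Markov chain, periodic or not, then (A4) holds, (A5) holds with $p=4$, and $\mSigma_X$ and $\mA_X$ exist (Appendix~\ref{app:markov}). \qed
\end{remark}

Our first lemma compares \eqref{eq:sgd} with the linear recursion
\[
L_0=0,\qquad L_k=(\mI-\gamma_k\mK)L_{k-1}-\gamma_k\mG\delta_k .
\]
Put $\tau_t=\sum_{k\le t}\gamma_k$. For $q\ge2$ put
\[
\omega_q(m)=\sup_{a\ge0,\ 1\le l\le m}\|D_{(a,a+l]}\|_{2q},\qquad
\Lambda_q(x)=\sum_{j\ge0:\ 2^j\le x}2^{-j}\omega_q(2^j)^2 .
\]

\begin{lemma}[Linearization]\label{lem:lin}
Assume (A1)--(A3), and let $\{X_k\}$ be any random sequence in $[n]$. For $q\ge2$ and $0<\mu<\lambda_1$,
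\begin{equation}\label{eq:lin}
\|e_t-L_t\|_q\le C\sum_{k=1}^t\gamma_k^2\,\Lambda_q(1/\gamma_k)\,e^{-\mu(\tau_t-\tau_k)}\qquad\text{for all }t\ge1.
\end{equation}
If $\alpha<1$, the right side is at most $C\gamma_t\Lambda_q(1/\gamma_t)$.
\end{lemma}

For $\alpha<1$ and under (A4) and (A5), $L_t$ lives on the scale $\gamma_t\sigma(1/\gamma_t)$. The remainder is negligible on this scale whenever $\sigma$ is unbounded, however slowly it grows. For balanced inputs the remainder survives as a bias.

\begin{lemma}[Exact asymptotics]\label{lem:mse}
Assume (A1)--(A5).
\begin{itemize}
\item[(a)] Let $\alpha<1$. If $u$ is a unit vector with $\mK u=\lambda u$, then
\[
\gamma_t^{-2}\,\E(u^Te_t)^2=u^T\mG\,\mR_X(\lambda\gamma_t)\,\mG^Tu+o(r_X(\gamma_t))+O(1).
\]
Moreover $r_X(s)\asymp\sigma(1/s)^2$ as $s\to0$, so the term $O(1)$ can be dropped unless $X$ is balanced.
\item[(b)] Let $\alpha<1$ and $\beta=0$, and let $X$ be balanced. Then $\mQ_X=\lim_{s\to0}\mR_X(s)$ and $\mA_X$ exist, and
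\[
\gamma_t^{-2}\,\E[e_te_t^T]\to\mG\mQ_X\mG^T+b_Xb_X^T,\qquad
b_X=\mK^{-1}\Big(\sum_{i,j}(\mA_X)_{ij}\mH_ig_j-\frac12\sum_i\pi_i\mH_ig_i\Big),
\]
where $g_i=\nabla G(\theta^*,i)$.
\item[(c)] Suppose that $\mSigma_X$ exists. Put $\mK_\alpha=\mK$ for $\alpha<1$ and $\mK_1=\mK-\mI/2$, and let
\[
\mV_X=\int_0^\infty e^{-x\mK_\alpha}\mG\mSigma_X\mG^Te^{-x\mK_\alpha}\,dx,\qquad
\mV'_X=\mK^{-1}\mG\mSigma_X\mG^T\mK^{-1}.
\]
If $\mA_X$ exists, then $\gamma_t^{-1}\E[e_te_t^T]\to\mV_X$. If $2/p<\alpha<1$, then $t\,\E[\bar e_t\bar e_t^T]\to\mV_X'$, whether or not $\mA_X$ exists.\footnote{In \cite{hde} the limit $\mV'_X$ is also stated for $\alpha=1$, but this case must be excluded. For $G(\theta,i)=\theta^2/2+g_i\theta$, an i.i.d.\ input and a large $\Theta$, the iterate $-\theta_t$ is a sample mean and $t\,\E\bar e_t^2\to2\Var_{\vpi}(g)$.}
\end{itemize}
\end{lemma}

For example, suppose that $m^{-\zeta}\E[D_mD_m^T]\to\mS\ne0$ with $0<\zeta<2$. Then \eqref{eq:R} and part (a) give
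\[
\gamma_t^{\zeta-2}\,\E|e_t|^2\to\tfrac12\Gamma(1+\zeta)\Tr(\mK^{-\zeta}\mG\mS\mG^T).
\]
The usual CLT scale is $\zeta=1$. In general the scale of the MSE is $\gamma_t^2r_X(\gamma_t)$, and we compare inputs on that scale.

\begin{definition}[Efficiency ordering at every scale]
Let $X$ and $Y$ be inputs with the same $\vpi$. We write $X\geE Y$ if
\[
g^T\mR_X(s)g\le g^T\mR_Y(s)g+o(r_Y(s))\quad\text{as }s\to0,\text{ for every }g\in\R^n .
\]
For fixed $\alpha,\beta,\nu$, we write $X\geS Y$ if
\begin{equation}\label{eq:dom}
\E|e^X_t|^2\le\E|e^Y_t|^2+o\big(\gamma_t^2r_Y(\gamma_t)\big)\quad\text{as }t\to\infty,\text{ for every objective.}
\end{equation}
\end{definition}

The relation $\geE$ involves only Monte Carlo variances. By \eqref{eq:R}, it holds whenever $\Var\hat\mu^X_m(g)\le(1+o(1))\Var\hat\mu^Y_m(g)$ for all $g$. If $\mSigma_X$ exists, then $2s\mR_X(s)\to\mSigma_X$. So when both AVs exist and $\mSigma_Y\neq0$, the relation is the classical ordering $\mSigma_X\le_L\mSigma_Y$ of \cite{mira,hde}.

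\begin{theorem}\label{thm:main}
Assume (A1), and let $X$ and $Y$ satisfy (A4) and (A5) with the same $\vpi$.
\begin{itemize}
\item[(i)] Let $\alpha<1$ and $\beta\in[0,1)$. If $Y$ is not balanced, then
\[
X\geS Y\iff X\geE Y .
\]
When these hold, so does \eqref{eq:dom} for the weighted error $e_t^T\mW e_t$, for every $\mW\ge_L0$ that commutes with $\mK$.
\item[(ii)] Let $\alpha<1$ and $\beta=0$. If $Y$ is balanced, then
\[
X\geS Y\iff X\geE Y\ \text{ and }\ \mA_X=\mA_Y .
\]
When these hold, $X$ is balanced and the limits in Lemma~\ref{lem:mse}(b) are Loewner ordered.
\item[(iii)] Suppose that $\mSigma_X$ and $\mSigma_Y$ exist. Then $\mSigma_X\le_L\mSigma_Y$ if and only if $\mV_X\le_L\mV_Y$ for every objective, and if and only if $\mV'_X\le_L\mV'_Y$ for every objective.
\end{itemize}
\end{theorem}

Part (iii) and Remark~\ref{rem:ass} recover \cite[Theorem 3.6]{hde}. By Lemma~\ref{lem:mse}(c), its last-iterate conclusion holds for second moments, for every $\alpha\in(0,1]$ and for every momentum parameter. Parts (i) and (ii) decide every pair of inputs, and show that the Monte Carlo ordering can fail to transfer only between balanced inputs with different areas. The two lemmas and the theorem are proved in Appendices~\ref{app:lin}--\ref{app:main}.

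\section{Applications: Ranking Inputs with Equal Asymptotic Variance}\label{sec:app}
In this section $\alpha<1$, $\beta=0$ and $\vpi$ is uniform. The proofs are in Appendix~\ref{app:app}.

\textbf{Optimality of random shuffling:}
Random shuffling draws a new uniform permutation in every epoch. We make it stationary by starting at a uniform position within an epoch. In \cite[Proposition 4.3]{hde} it is shown to be at least as good as i.i.d.\ sampling. We compare it with all \emph{label-symmetric} inputs, meaning those whose law is unchanged by every permutation of $[n]$. Such an input may have unlimited memory and need not work in epochs.

\begin{proposition}\label{prop:rr}
Let $n\ge3$ and let $X$ be random shuffling. For every objective,
\[
\lim_{t\to\infty}\gamma_t^{-2}\E|e^X_t|^2=\frac{n+1}{6n}\sum_{i=1}^n|g_i|^2+\Big|\frac1{2n}\mK^{-1}\sum_{i=1}^n\mH_ig_i\Big|^2 .
\]
For every label-symmetric $Y$ satisfying (A4) and (A5), $\liminf_t\gamma_t^{-2}\E|e_t^Y|^2$ is at least this value.
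\end{proposition}

This optimality holds for each objective separately and with the exact constant.

\textbf{Cyclic orders:}
Single shuffling repeats one permutation, so conditionally on that permutation it is a cyclic order. We again start at a uniform position.

\begin{proposition}\label{prop:cyc}
For $n\ge3$, random shuffling and the $(n-1)!$ cyclic orders are pairwise incomparable under $\geS$.
\end{proposition}

A cyclic order and its reverse have the same $\Var\hat\mu_m(g)$ for all $m$ and $g$, so no criterion based on Monte Carlo variances can separate them. For instance, take the strongly convex summands $\theta^2/2+\theta$, $\ 3\theta^2/4-\theta$ and $\theta^2/4$. Lemma~\ref{lem:mse}(b) gives $\gamma_t^{-2}\E e_t^2\to1/4$ for the order $1,2,3$, and $2/9$ for the order $3,2,1$.

\begin{remark}
Ergodicity is needed in Proposition~\ref{prop:rr}. Single shuffling with a uniform permutation is label-symmetric but not ergodic. Its matrix $\mQ$, averaged over the permutation, is half that of random shuffling (Appendix~\ref{app:app}). Its MSE is therefore asymptotically half as large when all $\mH_i$ are equal. \qed
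\end{remark}

\textbf{Loewner ordering without the Markov property:}
Theorem~\ref{thm:main}(i) is restricted to weights that commute with $\mK$, and Lemma~\ref{lem:mse}(c) assumes that the area exists. Neither restriction can be dropped.

\begin{proposition}\label{prop:loewner}
There is an input on four states that satisfies (A4) and (A5) and has the following properties. For all $m$ and $g$, $\Var\hat\mu_m(g)$ is the same as for i.i.d.\ sampling. Yet, for a quadratic objective on $\R^2$, the limits of $\gamma_t^{-1}\E[e_te_t^T]$ under the two inputs exist and differ by an indefinite matrix.
\end{proposition}

\section{Conclusion}
The Monte Carlo ordering of stationary inputs is equivalent to their SGD ordering, except that balanced inputs must also share their mean area. The comparison is asymptotic and does not resolve differences of smaller order than $\gamma_t^2r_Y(\gamma_t)$. Lemma~\ref{lem:lin} applies to non-stationary inputs, such as self-repellent walks, but Theorem~\ref{thm:main} does not. We have not treated Adam, or the ordering of two balanced inputs under momentum.

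\appendix
\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
We drop the index $q$ from $\omega_q$ and $\Lambda_q$. We have $\omega(1)\ge\min_i|\chi_i-\vpi|>0$. Also $\omega(2m)\le2\omega(m)$, so $\Lambda(2x)\le3\Lambda(x)$.

Write $L_t=-\sum_{k=1}^t\mW_{t,k}\mG\delta_k$, where $\mW_{t,k}=\gamma_k\prod_{j=k+1}^t(\mI-\gamma_j\mK)$, and set $\mW_{t,0}=0$. For $2\le k\le t$,
\begin{equation}\label{eq:Wid}
\mW_{t,k}-\mW_{t,k-1}=\mW_{t,k}\big[(1-\gamma_{k-1}/\gamma_k)\mI+\gamma_{k-1}\mK\big].
\end{equation}
Since $|\mI-\gamma_j\mK|=1-\lambda_1\gamma_j$ for large $j$, and $\gamma_{k-1}/\gamma_k-1=O(1/k)$, we get
\begin{equation}\label{eq:W}
|\mW_{t,k}-\mW_{t,k-1}|\le C\gamma_k^2e^{-\lambda_1(\tau_t-\tau_k)},\qquad1\le k\le t .
\end{equation}

\subsection{Removing the momentum}
Let $\hat\theta_j=\Proj(\theta_j+\nu v_j)$. Then $v_k=-(1-\beta)\sum_{j=1}^k\beta^{k-j}\gamma_j\nabla G(\hat\theta_{j-1},X_j)$. For $j\le k$ we have $\gamma_j\le(1+k-j)\gamma_k$ and $\gamma_j-\gamma_k\le(k-j)\gamma_j^2$. Hence $|\theta_k-\theta_{k-1}|\le|v_k|\le C\gamma_k$ and $|\hat\theta_{j-1}-\theta_{k-1}|\le C(1+k-j)\gamma_j$. Replacing $\gamma_j$ by $\gamma_k$ and $\hat\theta_{j-1}$ by $\theta_{k-1}$ therefore changes $v_k$ by $O(\gamma_k^2)$. As $\beta^k\le C\gamma_k$,
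\begin{equation}\label{eq:pert}
\theta_k=\Proj\big(\theta_{k-1}-\gamma_k\nabla f(\theta_{k-1})-\gamma_k\mG(\theta_{k-1})\tilde\delta_k+O(\gamma_k^2)\big),\qquad
\tilde\delta_k=(1-\beta)\sum_{j=1}^k\beta^{k-j}\delta_j .
\end{equation}
The sequence $\tilde\delta_k$ is bounded, and $\delta_k-\tilde\delta_k=\frac\beta{1-\beta}(\tilde\delta_k-\tilde\delta_{k-1})$. So replacing $\delta$ by $\tilde\delta$ changes each $D_I$ by $O(1)$, and increases $\omega$ by at most a constant factor. By summation by parts and \eqref{eq:W}, it changes $L_t$ by at most $C\gamma_t+C\sum_k\gamma_k^2e^{-\lambda_1(\tau_t-\tau_k)}$. This is within the bound \eqref{eq:lin}, because $\sum_{k\le t}\gamma_ke^{-\mu(\tau_t-\tau_k)}\ge\int_0^1e^{-\mu x}dx$. In the rest of this appendix we work with \eqref{eq:pert} and write $\delta$ for $\tilde\delta$.

\subsection{The noiseless recursion and the choice of blocks}
Fix $\mu<\mu_1<\mu_2<\lambda_1$. Let $y_k=\Proj(y_{k-1}-\gamma_k\nabla f(y_{k-1}))$ for $k>a$. We claim that there are $C_0\ge1$ and $t_0$ such that, for all $k\ge a\ge t_0$ and $y_a\in\Theta$,
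\begin{equation}\label{eq:ode}
|y_k-\theta^*|\le C_0e^{-\mu_2(\tau_k-\tau_a)}|y_a-\theta^*| .
\end{equation}
By (A3), there is an open ball around $\theta^*$ in which each step with $k>t_0$ multiplies the distance to $\theta^*$ by at most $1-\mu_2\gamma_k$. Outside this ball, (A2) and compactness give $\max_{z\in\Theta}\langle\nabla f(y),y-z\rangle\ge c$. The point $y_k$ minimizes
\[
y\mapsto\langle\nabla f(y_{k-1}),y-y_{k-1}\rangle+|y-y_{k-1}|^2/(2\gamma_k)
\]
over $\Theta$, and for small $\gamma_k$ this function dominates $f(y)-f(y_{k-1})$. Test it at $y=y_{k-1}+c\gamma_k(z-y_{k-1})/\operatorname{diam}(\Theta)^2$, with $z$ the maximizer above. This shows that each step from outside the ball lowers $f$ by at least a constant times $\gamma_k$. The ball is therefore entered within bounded $\tau$-time and is never left. As $\Theta$ is bounded, \eqref{eq:ode} follows. We also take $t_0$ so large that $\gamma_{t_0}|\mK|\le1$.

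Choose $T\ge1$ with $C_0e^{-\mu_2T}\le\varrho/2$, where $\varrho=e^{-\mu_1(T+1)}$. Let $t_{i+1}$ be the first $t$ with $\tau_t-\tau_{t_i}\ge T$, and consider one block $(a,a']=(t_i,t_{i+1}]$. Then $T\le\tau_{a'}-\tau_a\le T+1$. Since $\gamma_k\ge1/k$, we have $a'\le Ca$. Hence $\gamma_a\le C\gamma_{a'}$ and $a'-a\le C/\gamma_a$.

\subsection{The size of the noise in a block}
Let $\ell\ge0$ be minimal with $2^\ell\ge a'-a$. While treating this block, pad it by setting $\gamma_k=0$ and $\theta_k=\theta_{a'}$ for $a'<k\le a+2^\ell$. For $0\le j\le\ell$, the \emph{dyadic intervals of level $j$} are the $2^{\ell-j}$ consecutive intervals of length $2^j$ that partition $(a,a+2^\ell]$. Below, $I$ and $J$ range over dyadic intervals. Put
\[
x_J=\Big|\sum_{k\in J}\gamma_k\delta_k\Big|,\qquad
S_J=\Big(\sum_{I\subseteq J}x_I^2\Big)^{1/2},\qquad
\eta=\sqrt{\gamma_a}+\sum_{j=0}^\ell\ \max_{J\text{ of level }j}S_J .
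\]
Every interval $(a,k]$ in the block is a disjoint union of dyadic intervals of distinct levels. Therefore
\begin{equation}\label{eq:max}
\max_{a<k\le a'}\Big|\sum_{a<l\le k}\gamma_l\delta_l\Big|\le\eta,\qquad\sum_{a<k\le a'}\gamma_k^2\le C\eta^2 .
\end{equation}
The weights $\gamma_k$ are nonincreasing, so summation by parts gives $\|x_I\|_{2q}\le C\gamma_a\omega(|I|)$. For $J$ of level $j$, Minkowski's inequality then gives $\|S_J\|_{2q}^2\le C\gamma_a^22^j\Lambda(2^j)$. Taking the maximum over the $2^{\ell-j}$ intervals of that level costs a factor $2^{(\ell-j)/(2q)}$ in $L^{2q}$. Since $q>1$, the resulting sum over $j$ is at most $C\gamma_a2^{\ell/2}\Lambda(2^\ell)^{1/2}$. Using $2^\ell\le C/\gamma_a$, we obtain
\begin{equation}\label{eq:eta}
\|\eta\|_{2q}^2\le C\gamma_a\Lambda(1/\gamma_a).
\end{equation}

\subsection{Two pathwise estimates on a block}
Let $y_k$ be the noiseless recursion with $y_a=\theta_a$. Let $\tilde e_k$ solve the recursion of $L_k$ with $\tilde e_a=e_a$. We prove
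\begin{align}
\max_{a\le k\le a'}|\theta_k-y_k|&\le C\sqrt\eta,\label{eq:coarse}\\
\max_{a\le k\le a'}|e_k-\tilde e_k|&\le C(|e_a|+\eta)^2.\label{eq:fine}
\end{align}

\emph{Proof of \eqref{eq:coarse}.} By compactness we may assume $\eta\le1$. Let $d_k=\theta_k-y_k$ and $\varphi_k=\mG(\theta_k)^Td_k$. The projection is nonexpansive, so
\[
|d_k|^2\le(1+C\gamma_k)|d_{k-1}|^2-2\gamma_k\varphi_{k-1}^T\delta_k+C\gamma_k^2 .
\]
The vectors $\varphi_k$ are bounded, and $|\varphi_k-\varphi_{k-1}|\le C\gamma_k$. By summation by parts and \eqref{eq:max}, the partial sums of the last two terms are $O(\eta)$. Gr\"onwall's inequality gives $|d_k|^2\le C\eta$.

\emph{Proof of \eqref{eq:fine}.} Both $e_k$ and $\tilde e_k$ are bounded by a constant, so we may assume that $|e_a|+\eta$ is below a small constant. Put $\mathcal E=\max_{a\le k\le a'}|e_k|$. By \eqref{eq:ode} and \eqref{eq:coarse}, $\mathcal E\le C(|e_a|+\sqrt\eta)$ is small too. Hence every $\theta_k$ in the block is an interior point, and the projection in \eqref{eq:pert} is inactive.

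For $J=(u,u']$ define
\[
z_J=|\theta_{u'}-\theta_u|,\qquad Z_J=\Big(\sum_{I\subseteq J}z_I^2\Big)^{1/2},\qquad
\Psi_J=\sum_{k\in J}\gamma_k\big(\mG(\theta_{k-1})-\mG(\theta_u)\big)\delta_k ,
\]
and let $Z$ be the value of $Z_J$ on the whole padded block. We have $\Psi_J=0$ at level $0$. If $J$ has halves $J'=(u,w]$ and $J''=(w,u']$, then
\[
\Psi_J=\Psi_{J'}+\Psi_{J''}+\big(\mG(\theta_w)-\mG(\theta_u)\big)\sum_{k\in J''}\gamma_k\delta_k ,
\]
and the last term has norm at most $Cz_{J'}x_{J''}$. Iterating and applying the Cauchy--Schwarz inequality gives $|\Psi_J|\le CZ_JS_J$. Summing \eqref{eq:pert} over $J$ now yields
\[
z_J\le C(\mathcal E+\gamma_a)\gamma_a|J|+Cx_J+CZ_JS_J .
\]
We square this and sum over all $J$. We have $\sum_J(\gamma_a|J|)^2\le2(\gamma_a2^\ell)^2\le C$ and $\sum_Jx_J^2\le\eta^2$. Each $I$ lies in at most one interval of each level, so
\[
\sum_JZ_J^2S_J^2=\sum_Iz_I^2\sum_{J\supseteq I}S_J^2\le Z^2\eta^2 .
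\]
Thus $Z^2\le C(\mathcal E+\eta)^2+C\eta^2Z^2$. Since $\eta$ is small, $Z\le C(\mathcal E+\eta)$.

Split $(a,k]$ into dyadic intervals $J$ of distinct levels. Then
\[
\Big|\sum_{a<l\le k}\gamma_l\big(\mG(\theta_{l-1})-\mG\big)\delta_l\Big|\le\sum_J\big(|\Psi_J|+C\mathcal Ex_J\big)\le C(\mathcal E+\eta)\eta .
\]
Together with (A3) and \eqref{eq:max}, this gives
\[
e_k=e_a-\sum_{a<l\le k}\gamma_l(\mK e_{l-1}+\mG\delta_l)+O\big((\mathcal E+\eta)^2\big).
\]
Gr\"onwall's inequality gives $|e_k-\tilde e_k|\le C(\mathcal E+\eta)^2$ and $|\tilde e_k|\le C(|e_a|+\eta)$. Hence $\mathcal E\le C(|e_a|+\eta)+C(\mathcal E+\eta)^2$. As $\mathcal E+\eta$ is small, we conclude that $\mathcal E\le C(|e_a|+\eta)$, and \eqref{eq:fine} follows.

\subsection{Combining the blocks}
We first show that
\begin{equation}\label{eq:contr}
|e_{a'}|\le\varrho|e_a|+C\eta .
\end{equation}
The product of the matrices $\mI-\gamma_k\mK$ over the block has norm at most $e^{-\lambda_1T}\le\varrho/2$. So $|\tilde e_{a'}|\le\frac\varrho2|e_a|+C\eta$, and \eqref{eq:fine} gives \eqref{eq:contr} whenever $|e_a|+\eta\le c_1$, for a small constant $c_1$. If $|e_a|+\eta>c_1$, then \eqref{eq:ode} and \eqref{eq:coarse} give
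\[
|e_{a'}|\le\tfrac\varrho2|e_a|+C\sqrt\eta\le\tfrac\varrho2|e_a|+\tfrac\varrho2c_1+C\eta\le\varrho|e_a|+C\eta .
\]

Let $\eta_i$ be the value of $\eta$ on $(t_i,t_{i+1}]$. Iterating \eqref{eq:contr} and using the Cauchy--Schwarz inequality, we get $|e_{t_j}|^2\le C\varrho^j+C\sum_{i<j}\varrho^{j-i}\eta_i^2$. Within a block, $\tilde e_k-L_k$ solves the homogeneous linear recursion. So for $t_j<t\le t_{j+1}$, \eqref{eq:fine} gives
\[
|e_t-L_t|\le C\varrho^j+C\sum_{i\le j}\varrho^{j-i}\big(|e_{t_i}|^2+\eta_i^2\big)
\le C(j+1)\varrho^j+C\sum_{i\le j}(j-i+1)\varrho^{j-i}\eta_i^2 .
\]
Here $(j-i+1)\varrho^{j-i}\le Ce^{-\mu(\tau_t-\tau_{t_i})}$. For $i\ge1$, \eqref{eq:eta} gives
\[
\|\eta_i^2\|_q\le C\sum_{t_{i-1}<k\le t_i}\gamma_k^2\Lambda(1/\gamma_k).
\]
The initial term, the term $i=0$ and the times $t\le t_0$ are all covered by the summand $k=1$ of \eqref{eq:lin}. This proves \eqref{eq:lin}.

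If $\alpha<1$, splitting the sum at $k=t/2$ gives $\sum_k\gamma_k^2e^{-\mu(\tau_t-\tau_k)}\le C\gamma_t$. The last claim follows because $\Lambda$ is nondecreasing. \qed

\section{Proof of Lemma~\ref{lem:mse}}\label{app:mse}
We omit the index $X$.

\subsection{Preliminary estimates}
\emph{The scale.} Stationarity gives
\begin{equation}\label{eq:sub}
\sigma(m)\le(1+2m/x)\,\sigma(x)\qquad(m,x\ge1).
\end{equation}
We claim that, for $0<s\le1/2$,
\begin{equation}\label{eq:scale}
r(s)\asymp\sigma(1/s)^2,\qquad|\mR'(s)|\le Cr(s)/s .
\end{equation}
Inserting \eqref{eq:sub} into \eqref{eq:R} and into its derivative bounds $r(s)$ and $s|\mR'(s)|$ by $C\sigma(1/s)^2$. For the lower bound, let $N=\lfloor1/s\rfloor$ and choose $l\le N$ with $\|D_l\|_2=\sigma(1/s)$. For every $m$ we have $\|D_l\|_2\le\|D_m\|_2+\|D_{m+l}\|_2$. Squaring and summing over $m\le N$ gives $N\sigma(1/s)^2\le4\sum_{m\le2N}\|D_m\|_2^2$. Since $s(1-s)^{m-1}\ge s/16$ for $m\le2N$, the claim follows.

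Let $\boldsymbol\Gamma(s)=\sum_{h\in\Z}(1-s)^{|h|}\E[\delta_h\delta_0^T]$. Expanding \eqref{eq:R} gives
\[
2\mR(s)=\sum_{k,l\ge1}(1-s)^{\max(k,l)-1}\E[\delta_k\delta_l^T]=\boldsymbol\Gamma(s)/s .
\]
Hence
\begin{equation}\label{eq:abel}
\operatorname{Cov}\Big(\sum_{m\ge0}(1-s)^m\delta_{-m}\Big)=\frac{\boldsymbol\Gamma(s)}{1-(1-s)^2}=\frac2{2-s}\mR(s).
\end{equation}

\emph{The remainder.} Let $2\le q<p$ and $\kappa=p/q-1\in(0,1]$. Since $D_m/m$ is bounded, (A5) gives $\E|D_m|^{2q}\le Cm^{2q-p}\sigma(m)^p$. Therefore
\begin{equation}\label{eq:Lam}
\Lambda_q(x)\le C\sum_{2^j\le x}2^{-j\kappa}\sigma(2^j)^{1+\kappa}.
\end{equation}
If the input is balanced, $\Lambda_q$ is bounded. Otherwise fix $\varepsilon>0$. By the ergodic theorem, $\sigma(2^j)\le\varepsilon2^j$ for $j\ge j_\varepsilon$. Use this bound when $\varepsilon2^j\le\sigma(x)$, and use $\sigma(2^j)\le\sigma(x)$ for the larger $j$. The two geometric sums give $\Lambda_q(x)\le C_\varepsilon+C\varepsilon^\kappa\sigma(x)$. In both cases,
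\begin{equation}\label{eq:small}
\Lambda_q(x)=O(1)+o(\sigma(x)).
\end{equation}

\emph{Freezing the step size.} Let $\alpha<1$ and let $t$ be large. Put $\hat L_t=-\gamma_t\sum_{m\ge0}(\mI-\gamma_t\mK)^m\mG\delta_{t-m}$. Summation by parts gives
\begin{equation}\label{eq:back}
L_t=-\sum_{m\ge1}\mC_{t,m}\mG D_{(t-m,t]},\qquad\hat L_t=-\sum_{m\ge1}\hat\mC_{t,m}\mG D_{(t-m,t]} .
\end{equation}
Here $\mC_{t,m}=\mW_{t,t-m+1}-\mW_{t,t-m}$ for $m\le t$, $\ \mC_{t,m}=0$ for $m>t$, and $\hat\mC_{t,m}=\gamma_t^2\mK(\mI-\gamma_t\mK)^{m-1}$. We have
\begin{equation}\label{eq:Cdom}
|\mC_{t,m}|+|\hat\mC_{t,m}|\le C\gamma_t^2e^{-\lambda_1m\gamma_t/2}.
\end{equation}
For $\mC_{t,m}$ this follows from \eqref{eq:W}, using $\gamma_{t-m+1}\le2\gamma_t$ if $m\le t/2$, and $m\gamma_t\ge t^{1-\alpha}/2$ otherwise. By \eqref{eq:Wid} and $1/t=o(\gamma_t)$, both coefficients equal $\gamma_t^2(\mK e^{-m\gamma_t\mK}+o(1))$, uniformly while $m\gamma_t$ stays bounded. Hence $\sum_m(1+2m\gamma_t)|\mC_{t,m}-\hat\mC_{t,m}|=o(\gamma_t)$. By \eqref{eq:sub},
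\begin{equation}\label{eq:freeze}
\|L_t\|_2\le C\gamma_t\sigma(1/\gamma_t),\qquad\|L_t-\hat L_t\|_2=o\big(\gamma_t\sigma(1/\gamma_t)\big).
\end{equation}

\subsection{Proof of part (a)}
If the input is balanced, then Lemma~\ref{lem:lin}, \eqref{eq:small} and \eqref{eq:freeze} give $\|e_t\|_2=O(\gamma_t)$, and both sides of the claim are bounded. Otherwise they give
\begin{equation}\label{eq:equiv}
\|e_t-\hat L_t\|_2=o\big(\gamma_t\sigma(1/\gamma_t)\big).
\end{equation}
Now $u^T\hat L_t=-\gamma_t\sum_m(1-\lambda\gamma_t)^mu^T\mG\delta_{t-m}$. The claim follows from \eqref{eq:abel} with $s=\lambda\gamma_t$, together with \eqref{eq:sub} and \eqref{eq:scale}. \qed

\subsection{Proof of part (b)}
The expansion $e_t\approx\gamma_t(b-\mG U_t)$ proved here has a deterministic counterpart for sinusoidal probing in \cite{qsa}.

\emph{The potential $U$.} We recall a classical construction \cite{browder}. The variables $U_k^{(N)}=N^{-1}\sum_{m=1}^ND_{(k-m,k]}$ are bounded in $L^2$, and
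\[
U_k^{(N)}-U^{(N)}_{k-1}=\delta_k-N^{-1}D_{(k-1-N,k-1]} .
\]
Let $U_0$ be a weak limit point of $U_0^{(N)}$, and let $U_k$ be its shifts. Then
\begin{equation}\label{eq:cob}
\delta_k=U_k-U_{k-1},\qquad\E U_k=0,\qquad\vone^TU_k=0 .
\end{equation}
This is the only solution that is jointly stationary and ergodic with $X$, since the difference of two solutions is shift invariant.

By the mean ergodic theorem, as $s\to0$,
\begin{equation}\label{eq:toU}
\sum_{m\ge0}(1-s)^m\delta_{-m}=U_0-s\sum_{m\ge1}(1-s)^{m-1}U_{-m}\to U_0\quad\text{in }L^2 .
\end{equation}
So $\mQ=\E[U_0U_0^T]$ by \eqref{eq:abel}. Put $\mM=\E[\delta_1U_0^T]$. Then $\sum_{1\le j<k\le m}\E[\delta_k\delta_j^T]=m\mM-\E[D_mU_0^T]$, so $\mA$ exists and is the antisymmetric part of $\mM$. Expanding $\E[U_1U_1^T]=\E[U_0U_0^T]$ identifies the symmetric part, and we obtain
\begin{equation}\label{eq:M}
\mM=\mA-\tfrac12\big(\operatorname{diag}(\vpi)-\vpi\vpi^T\big).
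\end{equation}
Since $\E U_0=0$ and $\sum_j\pi_jg_j=0$, the vector $b$ of the lemma satisfies
\begin{equation}\label{eq:b}
\mK b=\sum_{i,j}\mM_{ij}\mH_ig_j=\E[\mH_{X_1}\mG U_0].
\end{equation}

\emph{Convergence.} Let $z_k=e_k/\gamma_k+\mG U_k$. By Lemma~\ref{lem:lin} and \eqref{eq:Lam}, $(e_k-L_k)/\gamma_k$ is bounded in $L^q$ for some $q>2$. By \eqref{eq:freeze} and \eqref{eq:toU}, applied in an eigenbasis of $\mK$, we have $L_k/\gamma_k+\mG U_k\to0$ in $L^2$. So $|z_k|^2$ is uniformly integrable. We show that $z_k\to b$ in $L^1$, and hence in $L^2$. As $\E U_k=0$, this proves the claim.

For large $k$ the projection acts only if $|e_{k-1}|\ge c$, and then it moves the point by at most $C\gamma_k$. Hence
\[
e_k=e_{k-1}-\gamma_k(\mG\delta_k+\mH_{X_k}e_{k-1}+\psi_k),\qquad|\psi_k|\le|e_{k-1}|\,\phi(|e_{k-1}|),
\]
where $\phi$ is bounded and $\phi(x)\to0$ as $x\to0$. Since $\|e_k\|_2=O(\gamma_k)$, we get $\E|\psi_k|=o(\gamma_k)$. Divide by $\gamma_k$, and use \eqref{eq:cob} and $1/\gamma_k-1/\gamma_{k-1}\to0$. With errors measured in $L^1$,
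\[
z_k-z_{k-1}=-\gamma_k\mH_{X_k}(z_{k-1}-\mG U_{k-1})+o(\gamma_k).
\]
In particular $\E|z_k-z_{k-1}|=O(\gamma_k)$. For fixed $m$ it follows that
\[
z_{k+m}-z_k=-m\gamma_k\big[\mK(z_k-b)+\xi_{k,m}\big]+o(\gamma_k),
\]
where
\[
\xi_{k,m}=\Big(\frac1m\sum_{i=k+1}^{k+m}\mH_{X_i}-\mK\Big)z_k-\Big(\frac1m\sum_{i=k+1}^{k+m}\mH_{X_i}\mG U_{i-1}-\mK b\Big).
\]
By \eqref{eq:b}, the mean ergodic theorem and the Cauchy--Schwarz inequality, $\varepsilon_m=\sup_k\E|\xi_{k,m}|$ tends to $0$. For large $k$,
\[
\E|z_{k+m}-b|\le(1-\lambda_1m\gamma_k)\,\E|z_k-b|+m\gamma_k(\varepsilon_m+o(1)).
\]
The step sizes have infinite sum along each residue class modulo $m$. Hence $\limsup_k\E|z_k-b|\le\varepsilon_m/\lambda_1$. Let $m\to\infty$. \qed

\subsection{Proof of part (c)}
Here $\sigma(x)\le C\sqrt x$, so $\Lambda_2(x)=o(\sqrt x)$ by \eqref{eq:small}. Lemma~\ref{lem:lin} gives $\|e_t-L_t\|_2=o(\sqrt{\gamma_t})$. For $\alpha=1$ we apply it with $\mu\in(1/2,\lambda_1)$.

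\emph{Last iterate.} Let $\mT_m=\sum_{1\le j<k\le m}\E[\delta_k\delta_j^T]$. Since $\mSigma$ and $\mA$ exist, $\mT_m/m$ converges. Therefore, uniformly in $l\le m$,
\[
\E[D_{(l,m]}D_l^T]=\mT_m-\mT_l-\mT_{m-l}=o(m).
\]
Put $I_m=(t-m,t]$ if $\alpha<1$, and $I_m=(0,m]$ if $\alpha=1$. The last display and the Cauchy--Schwarz inequality show that
\[
\Delta(l,m)\triangleq\big|\E[D_{I_l}D_{I_m}^T]-\min(l,m)\mSigma\big|
\]
is both $o(l+m)$ and $O(\sqrt{lm})$.

We have $L_t=-\sum_{m\le t}\mC_{t,m}\mG D_{I_m}$. For $\alpha<1$ this is \eqref{eq:back}. For $\alpha=1$ we take $\mC_{t,m}=\mW_{t,m}-\mW_{t,m+1}$ for $m<t$, and $\mC_{t,t}=\gamma_t\mI$. Consider the measure that puts mass $|\mC_{t,m}|\sqrt{m/\gamma_t}$ at the point $m\gamma_t$. These measures have bounded total mass and are tight in $(0,\infty)$. For $\alpha<1$ this follows from \eqref{eq:Cdom}. For $\alpha=1$, the mass at $m=t$ is $1$, and by \eqref{eq:W} the other masses are at most $Ct^{-1}(m/t)^{\lambda_1-3/2}$, where $\lambda_1>1/2$.

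The ratio $\Delta(l,m)/\sqrt{lm}$ is bounded. It tends to $0$ uniformly when $l\gamma_t$ and $m\gamma_t$ stay in a compact subset of $(0,\infty)$. Hence $\sum_{l,m}|\mC_{t,l}||\mC_{t,m}|\Delta(l,m)=o(\gamma_t)$. So $\E[L_tL_t^T]=\mP_t+o(\gamma_t)$, where $\mP_t$ is the covariance obtained when the $\delta_k$ are replaced by independent centered vectors with covariance $\mSigma$. It satisfies
\[
\mP_k=(\mI-\gamma_k\mK)\mP_{k-1}(\mI-\gamma_k\mK)+\gamma_k^2\,\mG\mSigma\mG^T .
\]
In an eigenbasis of $\mK$, the $(i,j)$ entry $w_k$ of $\mP_k/\gamma_k$ obeys
\[
w_k=\big(1-\gamma_k(\lambda_i+\lambda_j-\vone_{\{\alpha=1\}}+o(1))\big)w_{k-1}+\gamma_k(\mG\mSigma\mG^T)_{ij}.
\]
Thus $w_k\to(\mG\mSigma\mG^T)_{ij}/(\lambda_i+\lambda_j-\vone_{\{\alpha=1\}})$, which is the $(i,j)$ entry of $\mV$.

\emph{Averaged iterate.} By \eqref{eq:Lam}, $\Lambda_2(x)\le Cx^{1-p/4}\log(2x)$. For $2/p<\alpha<1$ this gives
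\[
\sum_{k<t}\|e_k-L_k\|_2\le Ct^{1-\alpha p/4}\log(2t)=o(\sqrt t).
\]
Dividing the recursion for $L_k$ by $\gamma_k$ and summing, we get
\[
\mK\sum_{k<t}L_k=-\mG D_t-\frac{L_t}{\gamma_t}+\sum_{k=1}^{t-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)L_k .
\]
By \eqref{eq:freeze}, $\|L_k\|_2\le C\sqrt{\gamma_k}$, so the last two terms are $O(t^{\alpha/2})$ in $L^2$. Hence $\sqrt t\,\bar e_t+\mK^{-1}\mG D_t/\sqrt t\to0$ in $L^2$, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $g,h\in\R^n$ with $\vpi^Tg=\vpi^Th=0$, we use the test objective
\begin{equation}\label{eq:test}
\Theta=[-1,1],\qquad G(\theta,i)=\tfrac12(1+h_i)\theta^2+g_i\theta .
\end{equation}
It has $f(\theta)=\theta^2/2$, $\mK=1$ and $\mG=g^T$. The matrices $\mR(s)$, $\mSigma$, $\mQ$, $\mM$ and $\mM^T$ all annihilate $\vone$. So the inequalities obtained below for centered $g$ and $h$ hold for all $g$ and $h$.

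Let $\alpha<1$. If $X\geS Y$, then Lemma~\ref{lem:mse}(a) with $h=0$ gives
\begin{equation}\label{eq:nec}
g^T\mR_X(\gamma_t)g\le g^T\mR_Y(\gamma_t)g+O(1)+o\big(r_X(\gamma_t)+r_Y(\gamma_t)\big).
\end{equation}
Sum over $g=\chi_1,\dots,\chi_n$. Since $r_Y\ge c$, we get $r_X(\gamma_t)=O(r_Y(\gamma_t))$. By \eqref{eq:sub} and \eqref{eq:scale},
\begin{equation}\label{eq:rr}
r_X(s)=O(r_Y(s))\quad\text{as }s\to0 .
\end{equation}
The same summation shows that $X\geE Y$ also implies \eqref{eq:rr}.

\subsection{Proof of part (i)}
Here $r_Y(s)\to\infty$. Suppose that $X\geS Y$. By \eqref{eq:nec} and \eqref{eq:rr}, the inequality defining $X\geE Y$ holds along $s=\gamma_t$. For $\gamma_{t+1}\le s\le\gamma_t$, \eqref{eq:scale} gives $|\mR(s)-\mR(\gamma_t)|\le Cr(\gamma_t)/t$ for both inputs. So the inequality holds as $s\to0$.

Conversely, suppose that $X\geE Y$. Fix an objective and a matrix $\mW\ge_L0$ that commutes with $\mK$. Take an orthonormal basis with $\mK u_j=\lambda_ju_j$ and $\mW u_j=w_ju_j$. By Lemma~\ref{lem:mse}(a) and \eqref{eq:rr},
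\[
\frac{\E[(e_t^X)^T\mW e_t^X]-\E[(e_t^Y)^T\mW e_t^Y]}{\gamma_t^2}
=\sum_jw_j\,u_j^T\mG\big(\mR_X(\lambda_j\gamma_t)-\mR_Y(\lambda_j\gamma_t)\big)\mG^Tu_j+o(r_Y(\gamma_t)).
\]
Since $r_Y(\lambda_j\gamma_t)\asymp r_Y(\gamma_t)$, the right side is at most $o(r_Y(\gamma_t))$. The choice $\mW=\mI$ gives $X\geS Y$. \qed

\subsection{Proof of part (ii)}
By \eqref{eq:rr} and \eqref{eq:scale}, each of $X\geE Y$ and $X\geS Y$ forces $X$ to be balanced. Then $X\geE Y$ means $\mQ_X\le_L\mQ_Y$. If in addition $\mA_X=\mA_Y$, then $b_X=b_Y$ for every objective. The limits in Lemma~\ref{lem:mse}(b) are then Loewner ordered, and taking traces gives $X\geS Y$.

Conversely, let $X\geS Y$. For the objective \eqref{eq:test}, formula \eqref{eq:b} reads $b=h^T\mM g$. So
\[
g^T\mQ_Xg+(h^T\mM_Xg)^2\le g^T\mQ_Yg+(h^T\mM_Yg)^2\qquad\text{for all }g,h .
\]
Taking $h=0$ gives $\mQ_X\le_L\mQ_Y$. Scaling $h$ to infinity gives $|h^T\mM_Xg|\le|h^T\mM_Yg|$ for all $g$ and $h$. Hence, for each $g$, there is a scalar $a(g)$ with $\mM_Xg=a(g)\mM_Yg$. If $g$ is not constant, \eqref{eq:M} gives
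\[
g^T\mM_Xg=g^T\mM_Yg=-\tfrac12\Var_{\vpi}(g)\ne0,
\]
so $a(g)=1$. Therefore $\mM_X=\mM_Y$, and $\mA_X=\mA_Y$. \qed

\subsection{Proof of part (iii)}
As observed in \cite{hde}, the formulas for $\mV$ and $\mV'$ are monotone in $\mSigma$. For the objective \eqref{eq:test}, each of $\mV$ and $\mV'$ is a fixed positive multiple of $g^T\mSigma g$. This gives the converses. \qed

\section{Finite Markov Chains}\label{app:markov}
We verify the last claim of Remark~\ref{rem:ass}. Let $X_k$ be a function of a stationary irreducible finite chain $Z_k$ with transition matrix $\mP$. Such a chain is ergodic as a stationary process. Let $\mB=\mP-\boldsymbol\Pi$, where every row of $\boldsymbol\Pi$ is the stationary law. Then $\mI-\mB$ is invertible, and $\mB^h=\mP^h-\boldsymbol\Pi$ is bounded for $h\ge1$.

Solving the Poisson equation gives $\delta_k=\xi_k+V(Z_{k-1})-V(Z_k)$, where the $\xi_k$ are bounded stationary martingale differences. Hence $\mSigma=\E[\xi_1\xi_1^T]$ exists. If $\mSigma\neq0$, then $\sigma(m)\ge c\sqrt m$, and Burkholder's inequality gives $\|D_m\|_4\le C\sqrt m$. If $\mSigma=0$, then $D_m$ is bounded. In both cases (A5) holds with $p=4$.

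Finally, $\E[\delta_h\delta_0^T]$ is a fixed linear function of $\mB^h$ for $h\ge1$, and
\[
\sum_{h=1}^{m-1}(1-h/m)\mB^h=\mB(\mI-\mB)^{-1}-m^{-1}\mB(\mI-\mB^m)(\mI-\mB)^{-2}
\]
converges. So $\mA$ exists. \qed

\section{Proofs of Propositions~\ref{prop:rr}, \ref{prop:cyc} and \ref{prop:loewner}}\label{app:app}
Random shuffling and the cyclic orders are functions of irreducible finite chains, whose state is the current permutation and the position in it. They are balanced.

\subsection{Proof of Proposition~\ref{prop:rr}}
Let $\mP_0=\mI-\vone\vone^T/n$. A matrix that commutes with all permutation matrices and annihilates $\vone$ is a multiple of $\mP_0$.

First let $Y$ be label-symmetric and balanced, with potential $U$ as in \eqref{eq:cob}. By uniqueness of the potential, the law of $(Y,U)$ is invariant under relabeling. Hence $\mQ_Y$ and $\mA_Y$ are multiples of $\mP_0$. As $\mA_Y$ is antisymmetric,
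\[
\mA_Y=0,\qquad\mQ_Y=\frac{\E|U_0|^2}{n-1}\,\mP_0 .
\]
Any two coordinates of $\delta_k$ differ by an integer. So $U_{k,i}-U_{k,j}$ modulo $1$ does not depend on $k$, and by ergodicity it is almost surely a constant $a_{ij}\in\R/\Z$. By symmetry, $a_{ij}$ has the same value for all $i\ne j$. Since $a_{12}+a_{23}=a_{13}$, this value is $0$.

Together with $\vone^TU_k=0$, this shows that $U_k=w_k-(j_k/n)\vone$ for unique $w_k\in\Z^n$ and $j_k\in\{0,\dots,n-1\}$, and that $\vone^Tw_k=j_k$. By \eqref{eq:cob}, $j_{k+1}\equiv j_k+1$ modulo $n$, so $j_0$ is uniform by stationarity. An integer vector satisfies $|w|^2\ge\vone^Tw$. Therefore
\begin{equation}\label{eq:lattice}
\E|U_0|^2=\E\big[|w_0|^2-j_0^2/n\big]\ge\frac1n\sum_{j=0}^{n-1}\Big(j-\frac{j^2}n\Big)=\frac{n^2-1}{6n}.
\end{equation}
For random shuffling, $w_k$ is the indicator vector of the indices used so far in the unfinished epoch, so equality holds in \eqref{eq:lattice}. Thus $\mA_X=0$ and $\mQ_X=\frac{n+1}{6n}\mP_0\le_L\mQ_Y$. Since $\mG\vone=0$, Lemma~\ref{lem:mse}(b) gives both the formula and the comparison.

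Now let $Y$ be label-symmetric and not balanced. Then $\mR_Y(s)=r_Y(s)\mP_0/(n-1)$. If $\mG\ne0$, Lemma~\ref{lem:mse}(a) gives $\gamma_t^{-2}\E|e_t^Y|^2\to\infty$. If $\mG=0$, the limit for random shuffling is $0$ and there is nothing to prove. \qed

\subsection{Proof of Proposition~\ref{prop:cyc}}
For a cyclic order, let $a_{k,j}\in\{0,\dots,n-1\}$ be the time elapsed at step $k$ since the last visit to $j$. Then $U_{k,j}=\frac{n-1}{2n}-\frac{a_{k,j}}n$ solves \eqref{eq:cob}. The entry $\mM_{ij}=n^{-1}\E[U_{0,j}\mid X_1=i]$ is largest exactly when $j$ is the predecessor of $i$. So $\mM$ determines the cyclic order, and it is not symmetric when $n\ge3$. By \eqref{eq:M}, the cyclic orders have distinct nonzero areas, whereas random shuffling has area $0$. Theorem~\ref{thm:main}(ii) completes the proof. \qed

The same formula gives $\Tr\mQ=(n^2-1)/(12n)$ for every cyclic order. Averaging over the permutation gives the matrix $\frac{n+1}{12n}\mP_0$. If all $\mH_i$ are equal, then $b=0$ by \eqref{eq:b}. This justifies the remark that follows the proposition.

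\subsection{Proof of Proposition~\ref{prop:loewner}}
The example is a discrete analogue of a time-irreversible operator fractional Brownian motion of index $1/2$ \cite{dp}. Let $Z^1_k$ be i.i.d.\ standard normal variables. Put $Z^2_k=\sum_hc_hZ^1_{k-h}$, where $c_h=2/(\pi h)$ for odd $h\in\Z$ and $c_h=0$ for even $h$. The Fourier series of $(c_h)$ has modulus one almost everywhere, so $Z^2$ is also i.i.d.\ standard normal. Let $J_k$ be i.i.d.\ uniform on $\{1,2\}$ and independent of $Z^1$. Define
\[
X_k=\big(J_k,\operatorname{sgn}Z_k^{J_k}\big)\in\{1,2\}\times\{\pm1\}.
\]
This input is a factor of an i.i.d.\ sequence and has uniform marginal law, so (A4) holds.

The centered functions of $X_k$ are spanned by $\xi^0_k=\vone_{\{J_k=1\}}-\frac12$ and $\xi_k^j=\vone_{\{J_k=j\}}\operatorname{sgn}Z^j_k$ for $j=1,2$. Each of these three sequences is i.i.d., which gives (A5) with $p=4$. The sequence $\xi^0$ is uncorrelated with the other two at all lags. By the arcsine formula for Gaussian signs,
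\[
\phi(h)\triangleq\E[\xi^1_0\xi^2_h]=\frac{\arcsin c_h}{2\pi}.
\]
This function is odd, so the partial sums of $\xi^1$ and $\xi^2$ over $(0,m]$ are uncorrelated. Hence $\E[D_mD_m^T]$ is the same as for i.i.d.\ sampling.

Take $G(\theta,(j,\epsilon))=\frac12(\theta_1^2+2\theta_2^2)+\epsilon\theta_j$ on the unit disc. By Lemma~\ref{lem:mse}(a), the diagonal entries of $\gamma_t^{-1}\E[e_te_t^T]$ have the same limits under both inputs. By Lemma~\ref{lem:mse}(c), the off-diagonal entry tends to $0$ under i.i.d.\ sampling. For $X$, put $\rho_j=1-j\gamma_t$. By \eqref{eq:equiv}, the off-diagonal entry is, up to $o(1)$,
\[
\gamma_t\sum_{k,l\ge0}\rho_1^k\rho_2^l\,\phi(k-l)=\frac{\gamma_t}{1-\rho_1\rho_2}\sum_{h\ge1}\phi(h)(\rho_1^h-\rho_2^h).
\]
The prefactor tends to $1/3$. For odd $h$ we have $\phi(h)=1/(\pi^2h)+O(h^{-3})$, and
\[
\sum_{h\ge1\text{ odd}}\frac{\rho_1^h-\rho_2^h}h=\operatorname{artanh}\rho_1-\operatorname{artanh}\rho_2\to\frac{\log2}2 .
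\]
So the entry tends to $(\log2)/(6\pi^2)\ne0$. The difference of the two limits has zero diagonal and a nonzero off-diagonal entry, and is therefore indefinite. \qed

\begin{thebibliography}{99}\small
\bibitem{borkar} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis and S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427, 2021.
\bibitem{browder} F.~E. Browder. On the iteration of transformations in noncompact minimal dynamical systems. \emph{Proc. Amer. Math. Soc.} 9, 1958.
\bibitem{chandak} S.~Chandak, A.~Yadav, A.~Ozgur and N.~Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.
\bibitem{dp} G.~Didier and V.~Pipiras. Integral representations and properties of operator fractional Brownian motions. \emph{Bernoulli} 17, 2011.
\bibitem{emm} K.~Emmanouilidis, E.-V. Vlatakis-Gkaragkounis and R.~Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
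\bibitem{gop} M.~G\"urb\"uzbalaban, A.~Ozdaglar and P.~Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Math. Program.} 186, 2021.
\bibitem{hde} J.~Hu, V.~Doshi and D.~Y. Eun. Efficiency ordering of stochastic gradient descent. \emph{NeurIPS}, 2022. arXiv:2209.07446.
\bibitem{srrw} J.~Hu, V.~Doshi and D.~Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. \emph{ICLR}, 2024.
\bibitem{ttsa} J.~Hu, V.~Doshi and D.~Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. \emph{AISTATS}, 2024. arXiv:2401.09339.
\bibitem{udsgd} J.~Hu, Y.-T. Ma and D.~Y. Eun. Does worst-performing agent lead the pack? Analyzing agent dynamics in unified distributed SGD. \emph{NeurIPS}, 2024.
\bibitem{kc} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
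\bibitem{qsa} C.~K. Lauand and S.~Meyn. Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization. \emph{NeurIPS}, 2022.
\bibitem{lm} C.~K. Lauand and S.~Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.
\bibitem{liwu} X.~Li and W.~B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.
\bibitem{liu} Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
\bibitem{ls} O.~Lopusanschi and D.~Simon. L\'evy area with a drift as a renormalization limit of Markov chains on periodic graphs. \emph{Stochastic Process. Appl.} 128, 2018.
\bibitem{lu} Y.~Lu, S.~Y. Meng and C.~De~Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem{lyons} T.~Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 1998.
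\bibitem{mira} A.~Mira. Ordering and improving the performance of Monte Carlo Markov chains. \emph{Statist. Sci.} 16, 2001.
\bibitem{mkr} K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{npk} L.~M. Nguyen, D.~T. Phan and J.~Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.
\bibitem{perko} S.~Perko. Towards continuous-time approximations for stochastic gradient descent without replacement. arXiv:2512.04703, 2025.
\bibitem{pj} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{rajput} S.~Rajput, K.~Lee and D.~Papailiopoulos. Permutation-based SGD: is random optimal? \emph{ICLR}, 2022.
\bibitem{smith} S.~L. Smith, B.~Dherin, D.~Barrett and S.~De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
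\bibitem{young} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\bibitem{yuan} K.~Yuan, B.~Ying and A.~H. Sayed. On the influence of momentum acceleration on online learning. \emph{J. Mach. Learn. Res.} 17, 2016.
\end{thebibliography}
\end{document}
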